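# A Cube-Root Law for Linear Programs Solved with a Quasi-Shrinkage Constraint Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When the constraint matrix of a large linear program is known only through a few noisy copies, linear quasi-shrinkage lowers the Frobenius loss of the sample average. We ask what this gain is worth for the decision. For programs with i.i.d. subgaussian coefficients and heterogeneous capacities and profits, we show that only order $p^{2/3}$ of the $p$ variables are used. We obtain the exact asymptotics of the objective error, the ratio of violated constraints and the magnitude of violation for every shrinkage weight. Three conclusions follow: 1) the weight that multiplies the Frobenius loss by $\alpha^*$ multiplies the leading objective error by $-(\alpha^*)^{1/3}$; 2) beyond a sharp ratio of constraints to variables, shrinkage increases constraint violation at every noise level; and 3) among all decision rules, the least loss in objective needed for exact feasibility is an explicit constant times $(\ell_0\log p/p)^{1/3}$, where $\ell_0$ is the smallest attainable Frobenius loss per entry.

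## 1 Introduction

Large linear programs are often built from coefficients that have been measured only a few times. Xu et al. (2016) treat this situation by robust optimization. Huang, Parolya and van Essen (2024) instead adapt the linear shrinkage of Ledoit and Wolf (2004) to the constraint matrix. They prove that their quasi-shrinkage estimator multiplies the asymptotic Frobenius loss of the sample average by a factor $\alpha^*<1$. The resulting decisions are assessed by a Cauchy–Schwarz bound and by simulation. In the simulations, constraint violation generally decreases with the dimension although the loss per entry does not. The advantage of shrinkage also fades as constraints are added. This raises the question of how the Frobenius loss is converted into decision quality.

For uncertain objectives, it is known that the best shrinkage for estimation need not be the best for optimization (Gupta and Rusmevichientong, 2021; Gupta and Kallus, 2022). For uncertain constraints, an answer requires a precise description of the solution of a random linear program. Prékopa (1972) proves first-order laws of large numbers for the optimal value. Sharp asymptotics for centered matrices are due to Bakhshi et al. (2024), Stojnic (2024) and Abdalla et al. (2026), the last of whom name non-centered constraints as a natural extension. Non-centered programs with constant capacities and profits are equivalent to random matrix games, in which a positive fraction of the strategies is used (Berg and Engel, 1998; Cosson and Massoulié, 2026). Heterogeneous capacities and profits lead to a different scaling, which to our knowledge has not been analyzed, even without noise.

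Our main tool is the comparison inequality of Gordon (1985), used in the manner of Stojnic (2024) and Thrampoulidis et al. (2015). We pass to non-Gaussian entries by Lindeberg's method applied to a smoothed min-max, an idea found in Chatterjee (2006), Oymak and Tropp (2018) and Han and Shen (2023). Such arguments usually require a bound on the largest coordinate of the optimizer. We avoid this requirement by enumerating the large coordinates and comparing exponential moments. Our construction of feasible points is a one-step relative of the correction schemes of Bakhshi et al. (2024) and Abdalla et al. (2026).

We make four contributions.

1. We determine the number of binding constraints and the limits of the three statistical criteria of Huang et al. (2024), in a model that contains their simulation design.
2. We show that the objective bias is removed by the weight $\sqrt{\alpha^*}$, and in general by no other weight.
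3. We find the exact aspect ratio from which shrinkage increases constraint violation at every noise level.
4. We determine the price of exact feasibility, including its constant, over all decision rules.

Section 2 fixes the problem and Section 3 presents the results. Section 4 evaluates them for the simulation design, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Problem setup

We consider the program

$$V=\max\{\mathbf c^\top \mathbf x:\ \mathbf A\mathbf x\le \mathbf b,\ \mathbf x\ge 0\},\qquad \mathbf A\in\mathbb R^{m\times p}.\tag{1}$$

The vectors $\mathbf b$ and $\mathbf c$ are known, and $n$ noisy copies of $\mathbf A$ are observed. Let $\bar{\mathbf A}$ be their average and $\hat\mu$ the mean of its entries. Quasi-shrinkage toward the all-ones target replaces $\mathbf A$ by

$$\hat{\mathbf A}(\alpha)=\alpha\bar{\mathbf A}+(1-\alpha)\hat\mu\,\mathbf 1_m\mathbf 1_p^\top .$$

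The nominal method is $\alpha=1$. Huang et al. (2024) use the weight $\hat\alpha^*$, which is one minus the ratio of the estimated noise variance of $\bar{\mathbf A}$ to the empirical variance of its entries. They judge a solution $\hat{\mathbf x}$ by

$$\mathrm{Obj}=\frac{\mathbf c^\top\hat{\mathbf x}}{V}-1,\qquad \mathrm{Rat}=\frac{\#\{i:(\mathbf A\hat{\mathbf x})_i>b_i\}}{m},\qquad \mathrm{Mag}=\frac1m\sum_{i}\big((\mathbf A\hat{\mathbf x})_i-b_i\big)_+ .$$

Throughout, $C$ is a constant that does not depend on $p$ and may change from line to line. We write "w.h.p." for "with probability tending to one". Scalars are added to vectors and matrices entrywise.

## 3 The cube-root law

### 3.1 Assumptions and interpretations

**(A.1)** $m/p\to\rho\in(0,\infty)$, and $n\ge2$ is fixed.

**(A.2)** The entries of $\mathbf A$ are i.i.d. with mean $\mu>0$ and variance $\tau^2>0$. The additive noise variables are i.i.d., centered, independent of $\mathbf A$, and have variance $\sigma^2>0$. Both laws are fixed and subgaussian.

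**(A.3)** The vectors $\mathbf b$ and $\mathbf c$ are independent of the matrices, and each has i.i.d. entries with a fixed law. There are positive constants $b_-,c_+,\kappa_b,\kappa_c$ such that $b_i\ge b_-$, $c_j\le c_+$ and, as $x\downarrow0$,

$$\mathbb P\big(b_i\le b_-(1+x)\big)\sim\kappa_bx,\qquad \mathbb P\big(c_j\ge c_+(1-x)\big)\sim\kappa_cx .$$

Under (A.2), the central limit theorem gives

$$\hat\alpha^*=\alpha^*+O_P(1/p),\qquad \alpha^*=\frac{\tau^2}{\tau^2+\sigma^2/n}.$$

The Frobenius loss per entry tends to $\sigma^2/n$ for $\bar{\mathbf A}$ and to $\alpha^*\sigma^2/n$ for $\hat{\mathbf A}(\hat\alpha^*)$.

**Remark 3.1.** The exponents can be guessed as follows. Spreading the decision over the $k$ most profitable variables loses a fraction of order $k/p$ of the profit. It also reduces the relative fluctuation of each constraint to order $k^{-1/2}$. The two effects balance at $k=p^{2/3}$.

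### 3.2 Limiting procedure

We proceed in three steps.

1. Rescale the program around the smallest capacities and the largest profits.
2. Solve the scalar equations that describe the rescaled program.
3. Show that all near-optimal points follow this description, and read off the criteria.

#### 3.2.1 The rescaled program

Put $k=p^{2/3}$, $\varepsilon=p^{-1/3}$, $L=\log p$, $\lambda_1=\rho\kappa_b$ and $\lambda_2=\kappa_c$. For vectors of any length, let

$$\langle u,v\rangle=\frac1k\sum_j u_jv_j,\qquad \|u\|=\langle u,u\rangle^{1/2}.$$

Define $\xi,\eta\ge0$ by $b_i=b_-(1+\varepsilon\xi_i)$ and $c_j=c_+(1-\varepsilon\eta_j)$, and let $I_T=\{i:\xi_i\le T\}$. Chernoff's bound on a grid of mesh $L^{-2}$ and the Borel–Cantelli lemma show that almost surely, for large $p$,

$$|I_T|=(\lambda_1+o(1))kT\ \text{ uniformly for } L^{-1}\le T\le L,\qquad |I_T|\le CkT\ \text{ for all }T\ge1.\tag{2}$$

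The same holds for $\eta$ with $\lambda_2$. From now on we condition on $\mathbf b$ and $\mathbf c$.

Write a constraint matrix as $\mu(1+\sqrt k\,X)$, and substitute $\mathbf x=b_-u/(\mu k)$ and $\zeta=(1-\langle1,u\rangle)/\varepsilon$. The program becomes exactly

$$\min_{u\ge0}\ \{\zeta+\langle\eta,u\rangle:\ Xu\le\zeta+\xi\}.\tag{3}$$

We call the objective of (3) the *cost*. It satisfies $\mathbf c^\top\mathbf x=(b_-c_+/\mu)(1-\varepsilon\cdot\text{cost})$. With dual variable $c_+v/(\mu k)$ and $\zeta'=(\langle1,v\rangle-1)/\varepsilon$, the dual program becomes

$$\min_{v\ge0}\ \{\zeta'+\langle\xi,v\rangle:\ -X^\top v\le\zeta'+\eta\}.\tag{4}$$

Since $u=0$ is feasible, strong duality shows that the optimal costs of (3) and (4) sum to zero whenever the first is finite.

Let $N(u)=\|u\|+\langle\eta,u\rangle$. By (2), $\langle1,u\rangle\le CN(u)$ for $u\ge0$.

**Lemma 3.2.** *Let $\sqrt k\,X$ have i.i.d. centered entries with bounded subgaussian norm. Let $p$ be large, $1\le T\le L$ and $\mathcal U=\{u\ge0:N(u)\le1\}$.*

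*(a) With averages taken over $i\in I_T$,*
$$\mathbb E\sup_{\mathcal U}|\operatorname{avg}(Xu)_i|\le CT^{-1/2},\qquad \mathbb E\sup_{\mathcal U}\big(\operatorname{avg}(Xu)_i^2\big)^{1/2}\le C.$$

*(b) Suppose the entries of $\sqrt k\,X$ have a fixed positive variance. With probability at least $1-CT^{-1/2}$, all $u\ge0$ satisfy*
$$\max_i\big((Xu)_i-\xi_i\big)+\langle\eta,u\rangle\ge N(u)/C-T .$$

*(c) Let $M,\Lambda\ge1$. With probability at least $1-CM\Lambda^{-2/3}$, all $u,v\ge0$ with $N(u)\le M$ satisfy $\langle v,Xu\rangle\le\Lambda\|v\|+\frac12\langle\xi,v\rangle$.*

*Proof.* See Appendix A. ∎

#### 3.2.2 Limiting constants

Let $g,g'$ be independent standard normal variables. Put $\psi_0(x)=\mathbb P(g>x)$ and $\psi_q(x)=\mathbb E(g-x)_+^q/q!$ for $q\ge1$. Then $\psi_q'=-\psi_{q-1}$ and $3\psi_3=\psi_1-x\psi_2$. Define $Q=2\psi_3/\psi_1$ and $G=\psi_2/\sqrt Q$, and consider the equations

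$$Q(s)Q(t)=1,\qquad \lambda_1G(s)=\lambda_2G(t).\tag{5}$$

Given a solution and $r>0$, set

$$K=\Big(\frac{r\lambda_1\psi_1(s)\psi_1(t)}{G(t)}\Big)^{2/3},\quad a=\frac{K}{\lambda_1\psi_1(s)},\quad d=\frac{K}{\lambda_2\psi_1(t)},\quad \nu=as+d\,\frac{\psi_3(t)}{\psi_2(t)} .$$

Each of these is proportional to $r^{2/3}$. We write $K(r)$, $a(r)$ and $\nu(r)$ when $r$ varies. With $\chi=\lambda_1a^2\psi_2(s)$ and $\chi'=\lambda_2d^2\psi_2(t)$, the limiting dual and primal solutions are

$$v^*(g,x)=(ag-as-x)_+/\chi,\qquad u^*(g,x)=(dg-dt-x)_+/\chi'.$$

Write $[f]_l=\lambda_l\int_0^\infty\mathbb Ef(g,x)\,dx$ for $l=1,2$.

**Lemma 3.3.** *System (5) has a unique solution, and $s$ increases strictly from $-\infty$ to $\infty$ with $\lambda_1/\lambda_2$. Moreover,*

$$[v^*]_1=1,\qquad [xv^*]_1=-\nu-dt,\qquad [gv^*]_1=\chi'a/r^2,$$
$$[v^{*2}]_1=d^2/r^2,\qquad [u^{*2}]_2=a^2/r^2,\qquad [1_{u^*>0}]_2=K.$$

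*Exchanging $\lambda_1$ and $\lambda_2$ preserves $K$ and changes the sign of $\nu$.*

*Proof.* The number $3Q(x)$ is the second moment of the density proportional to $ye^{-xy-y^2/2}$ on $y>0$. Hence $Q'<0$, and $Q$ has range $(0,\infty)$. The Cauchy–Schwarz inequality gives $\psi_2^2\le\frac32\psi_1\psi_3$, so

$$(\log G)'=-\frac{\psi_1}{\psi_2}+\frac{\psi_2}{2\psi_3}-\frac{\psi_0}{2\psi_1}<0 .$$

It also gives $G\le\psi_1\to0$ at $+\infty$, while $G(x)\sim\sqrt3|x|/2$ at $-\infty$. The first equation of (5) therefore defines a decreasing bijection $s\mapsto t$ of $\mathbb R$. Along it, $G(t)/G(s)$ increases from $0$ to $\infty$, which proves the first claim.

Exchanging $\lambda_1$ and $\lambda_2$ exchanges $s$ and $t$. By (5) it preserves $K$, and hence it exchanges $a$ and $d$. Direct integration gives $[v^*]_1=1$, $[1_{u^*>0}]_2=\lambda_2d\psi_1(t)=K$ and

$$[xv^*]_1=a\frac{\psi_3(s)}{\psi_2(s)},\qquad [gv^*]_1=\frac{\psi_1(s)}{\psi_2(s)},\qquad [u^{*2}]_2=\frac{d^2KQ(t)}{\chi'^2}=\frac{\psi_1(t)^2}{KG(t)^2}=\frac{a^2}{r^2}.$$

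By symmetry, $[v^{*2}]_1=\psi_1(s)^2/(KG(s)^2)=d^2/r^2$. Consequently $\chi'a/r=d\sqrt{KQ(t)}=r\psi_1(s)/\psi_2(s)$, which is the identity for $[gv^*]_1$.

Finally, the recursion for $\psi_3$ gives

$$a\Big(s+\frac{\psi_3(s)}{\psi_2(s)}\Big)=\frac{K\,\big(Q(s)^{-1/2}-Q(s)^{1/2}\big)}{\lambda_1G(s)} .$$

By (5), this changes sign under the exchange. Thus $\nu=-dt-a\psi_3(s)/\psi_2(s)$, which proves the two remaining claims. ∎

#### 3.2.3 Asymptotic equivalents of the criteria

Let the pairs $(\sqrt k\,W_{ij},\sqrt k\,R_{ij})$ be i.i.d. with a fixed centered subgaussian law and identity covariance. The two members of a pair may be dependent. Define

$$z(u)=\max_i\big(r(Wu)_i-\xi_i\big),\qquad H(u)=z(u)+\langle\eta,u\rangle .$$

**Theorem 3.4.** *Fix $r,M,\delta>0$ and a sequence $\iota_p\downarrow0$. Let $\phi:\mathbb R^3\to\mathbb R$ be Lipschitz and vanish when its first argument exceeds some $T\ge1$, and put*
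$$\bar\phi=\lambda_1\int_0^\infty\mathbb E\,\phi\big(x,\min(ag,as+x),ag'\big)\,dx .$$
*Then w.h.p. every $u\ge0$ with $N(u)\le M$, $|z(u)|\le M$, $|\langle1,u\rangle-1|\le\iota_p$ and $H(u)\le\nu+\iota_p$ satisfies*

$$H(u)>\nu-\delta,\quad |z(u)-as|<\delta,\quad |\operatorname{supp}u|>(K-\delta)k,\quad \big|\langle1,\phi(\xi,rWu,rRu)\rangle-\bar\phi\big|<\delta.\tag{6}$$

*Proof.* See Appendix B. ∎

The proofs of Lemma 3.2 and Theorem 3.4 use only (2) and the fact that both dimensions are of order $p$. They therefore also apply to (4), with $\lambda_1$ and $\lambda_2$ exchanged.

For $\alpha>0$, define

$$r_0=\frac\tau\mu,\qquad r_\alpha=\frac{\alpha\,r_0}{\sqrt{\alpha^*}},\qquad Z_y=\frac{\alpha^*\min(g,y)+\sqrt{\alpha^*(1-\alpha^*)}\,g'}{\alpha}-y .$$

**Theorem 3.5 (Cube-root law).** *Under (A.1)–(A.3),*

$$V=\frac{b_-c_+}{\mu}\Big(1-\big(\nu(r_0)+o_P(1)\big)p^{-1/3}\Big).$$

*Let $\hat\alpha=\alpha+O_P(p^{-1/2})$ with $\alpha>0$. Then w.h.p. the program with matrix $\hat{\mathbf A}(\hat\alpha)$ has an optimal solution. For any choice $\hat{\mathbf x}$ of it, the numbers of binding constraints and of positive variables are both $(K(r_\alpha)+o_P(1))p^{2/3}$. Moreover, in probability,*

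$$
\begin{aligned}
p^{1/3}\,\mathrm{Obj}&\to\mathcal O(\alpha):=\nu(r_0)\Big(1-\big(\alpha^2/\alpha^*\big)^{1/3}\Big),\\
p^{1/3}\,\mathrm{Rat}&\to\mathcal R(\alpha):=\kappa_b\,a(r_\alpha)\int_s^\infty\mathbb P(Z_y>0)\,dy,\\
p^{2/3}\,\mathrm{Mag}&\to\mathcal M(\alpha):=b_-\kappa_b\,a(r_\alpha)^2\int_s^\infty\mathbb E(Z_y)_+\,dy .
\end{aligned}
$$

*Proof.* Take $r=r_\alpha$ and

$$W=\frac{\sqrt{\alpha^*}\,(\bar{\mathbf A}-\mu)}{\tau\sqrt k},\qquad R=\frac{\mathbf A-\mu-\alpha^*(\bar{\mathbf A}-\mu)}{\tau\sqrt{(1-\alpha^*)k}} .$$

These matrices satisfy the hypotheses of Theorem 3.4. Uniformly over entries, $\hat{\mathbf A}(\hat\alpha)=\mu(1+\sqrt k\,rW)+o_P(\varepsilon)$. The estimated program is thus (3) with $X=rW$, up to an error $o_P(1)N(u)$ in each constraint.

*The value.* By Lemma 3.2(b), every feasible $u$ has cost at least $N(u)/C-O_P(1)$, so an optimum exists. Feasible points of cost at most $\nu+1$ have $N(u)$, $|\zeta|$ and $|z(u)|$ of order $O_P(1)$. They also satisfy $\langle1,u\rangle=1+O_P(\varepsilon)$ and $z(u)\le\zeta+o_P(1)$. The first inequality in (6) then shows that the optimal cost is at least $\nu-o_P(1)$.

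The same argument bounds the optimal cost of (4) below by $-\nu-o_P(1)$. Since the two costs sum to zero, both bounds are tight. Theorem 3.4 therefore applies to all primal and dual optimizers, and at the optimum $\zeta=z(u)+o_P(1)\to as$.

For the true program we repeat the argument with $r=r_0$, $W=(\mathbf A-\mu)/(\tau\sqrt k)$ and an independent Gaussian $R$. This gives the expansion of $V$, and hence $p^{1/3}\mathrm{Obj}\to\nu(r_0)-\nu(r_\alpha)=\mathcal O(\alpha)$.

*Rows with large capacity.* Return to the estimated program and its optimizer $u$. The true residuals are

$$(\mathbf A\hat{\mathbf x}-\mathbf b)_i=b_-\varepsilon\big((X_0u)_i-\xi_i-\zeta\big),\qquad X_0=\frac{\alpha^*\,rW+\sqrt{\alpha^*(1-\alpha^*)}\,rR}{\alpha}.$$

Let $X$ be $rW$ or $X_0$, and let $M'=|as|+1$. Let $v$ be the indicator of the rows with $\xi_i>T$ and $(Xu)_i\ge\xi_i-M'$. Lemma 3.2(c) gives

$$\langle v,Xu-\xi+M'\rangle+(T/2-M')\langle1,v\rangle\le O_P(1)\,\langle1,v\rangle^{1/2}.$$

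For large $T$, the rows outside $I_T$ therefore contain $O_P(k/T^2)$ binding or violated constraints, and their total rescaled violation is $O_P(k/T)$. They are negligible as $T\to\infty$.

*The remaining rows.* On bounded ranges of $\xi$, (6) identifies the weak limit of the measure that puts mass $1/k$ at each point $(\xi_i,r(Wu)_i,r(Ru)_i)$. Lemma 3.2(a) supplies uniform integrability. In the limit, a row with $\xi_i=a(y-s)$ has $(X_0u)_i-\xi_i-\zeta$ distributed as $aZ_y$, which has a density. Since $k\lambda_1/m\sim\kappa_b\varepsilon$, the limits of Rat and Mag follow.

The portmanteau theorem bounds the number of binding rows by $(\lambda_1a\psi_1(s)+o_P(1))k=(K+o_P(1))k$. By complementary slackness, these rows contain the support of a dual optimizer, which has size at least $(K-o_P(1))k$ by (6). Exchanging primal and dual gives the number of positive variables. ∎

### 3.3 Choice of shrinkage weight

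Let $t_0$ solve $Q(t_0)=3/2$, so that $t_0\approx-1.278$, and define

$$\rho_1=\frac{\kappa_c}{\kappa_b},\qquad \rho_2=\frac83\,\psi_2(t_0)\,\rho_1\approx3.458\,\rho_1 .$$

Neither threshold depends on the laws of the matrix and the noise, or on $n$.

**Theorem 3.6.**

*(a) The constant $\nu(r_0)$ has the sign of $\rho-\rho_1$, and*
$$\mathcal O(\alpha^*)=-(\alpha^*)^{1/3}\,\mathcal O(1).$$
*If $\rho\ne\rho_1$, then $\mathcal O(\alpha)=0$ exactly when $\alpha=\sqrt{\alpha^*}$.*

*(b) If $\rho\ge\rho_2$, then for every noise level and every $\alpha\in(0,1)$,*
$$\mathcal R(\alpha)\ge\alpha^{-1/3}\mathcal R(1)>0,\qquad \mathcal M(\alpha)\ge\alpha^{-2/3}\mathcal M(1)>0 .$$

*(c) If $\rho<\rho_2$, then $\mathcal R(\alpha^*)/\mathcal R(1)$ and $\mathcal M(\alpha^*)/\mathcal M(1)$ tend to zero as $\sigma\to\infty$.*

*Proof.* (a) Fix $\lambda_2$ and $r_0$. By the proof of Lemma 3.3, $\nu$ is a real analytic function of $s$. It is nondecreasing by Theorem 3.5, because adding rows cannot increase $V$. It vanishes at $\lambda_1=\lambda_2$ by Lemma 3.3, and it is positive for $s\ge0$ by its definition. It is therefore strictly increasing. The other claims follow from the formula for $\mathcal O$.

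(b) We have $Q(0)=2/3$ and $\psi_2(0)=1/4$. By (5), $s=0$ corresponds to $\lambda_1/\lambda_2=G(t_0)/G(0)=\frac83\psi_2(t_0)$. Thus $s\ge0$ exactly when $\rho\ge\rho_2$. Substitute $x=\alpha y$ and put

$$D_x=\alpha^*\min(g,x/\alpha)+\sqrt{\alpha^*(1-\alpha^*)}\,g'-x .$$

Up to positive factors that do not depend on $\alpha$,

$$\mathcal R(\alpha)\propto\alpha^{-1/3}\int_{\alpha s}^\infty\mathbb P(D_x>0)\,dx,\qquad \mathcal M(\alpha)\propto\alpha^{-2/3}\int_{\alpha s}^\infty\mathbb E(D_x)_+\,dx.\tag{7}$$

If $s\ge0$, then both the range of integration and the integrands decrease as $\alpha$ increases.

(c) Now $s<0$ and $\alpha^*\to0$. The variable $D_x+x$ is bounded above by a centered normal variable of variance $\alpha^*$. At $\alpha=1$, the integrals in (7) tend to $|s|$ and $s^2/2$. At $\alpha=\alpha^*$, they are $O(\sqrt{\alpha^*})$ and $O(\alpha^*)$. The two ratios are therefore $O((\alpha^*)^{1/6})$ and $O((\alpha^*)^{1/3})$. ∎

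**Remark 3.7.** The weight $\sqrt{\alpha^*}$ gives the estimated entries the same variance as the true ones, as in the constrained Bayes estimator of Louis (1984). It can be replaced by $\sqrt{\hat\alpha^*}$, so it needs no tuning.

The reversal in (b) also has a simple reading. In the limit, the binding rows are those with $g\ge y$. At $\alpha=\alpha^*$ their residual $Z_y$ is centered, so shrinkage removes the optimizer's curse of Smith and Winkler (2006). At $\alpha=1$ its mean is $-(1-\alpha^*)y$. When $s\ge0$, this bias is a safety margin on every binding row, and shrinkage takes it away.

### 3.4 Analysis of the price of feasibility

By Theorem 3.5, every fixed weight leaves order $p^{2/3}$ constraints violated. We now ask how much objective must be given up to violate none. Let

$$\mathrm{Reg}(\mathbf x)=1-\frac{\mathbf c^\top\mathbf x}{V},\qquad \Pi(\ell)=\Big(\frac{4\,\ell\log p}{\kappa_c\,\mu^2\,p}\Big)^{1/3}.$$

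We call $\check{\mathbf A}$ an *orthogonal estimator with loss $\ell>0$* if two conditions hold:

- Each $\check A_{ij}$ is the same fixed function of the observations of $A_{ij}$, and is subgaussian with positive variance.
- The error $A_{ij}-\check A_{ij}$ is centered, has variance $\ell$, and is uncorrelated with $\check A_{ij}$.

The oracle quasi-shrinkage estimator $\alpha^*\bar{\mathbf A}+(1-\alpha^*)\mu$ is orthogonal with loss $\alpha^*\sigma^2/n$. The posterior mean is also orthogonal. Its loss $\ell_0$, which we assume to be positive, is the least expected Frobenius loss per entry of any estimator.

**Theorem 3.8.** *Assume (A.1)–(A.3) and let $\delta\in(0,1)$.*

*(a) For every orthogonal estimator with loss $\ell$, there is a closed-form decision $\mathbf x$ that w.h.p. is feasible for (1) and has $\mathrm{Reg}(\mathbf x)\le(1+\delta)\Pi(\ell)$. It is computed from $\check{\mathbf A}$, $\mathbf b$, $\mathbf c$ and scalar constants of the model.*

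*(b) Every decision $\mathbf x$ that is a function of the observations, $\mathbf b$, $\mathbf c$ and the laws in (A.2)–(A.3) satisfies*
$$\mathbb P\big(\mathbf x\text{ is feasible for (1) and }\mathrm{Reg}(\mathbf x)\le(1-\delta)\Pi(\ell_0)\big)\to0 .$$

*Proof.* See Appendix C. ∎

The price of feasibility is thus asymptotically $\Pi(\ell_0)$. The decision built on quasi-shrinkage attains it when the matrix and the noise are Gaussian. In general, it is within the factor $(\alpha^*\sigma^2/(n\ell_0))^{1/3}$ of it.

## 4 The simulation design

Huang et al. (2024) draw the entries of $\mathbf A$, $\mathbf b$ and $\mathbf c$ from $U(4,6)$ and add Gaussian noise. Then $\tau^2=1/3$, $\kappa_b=2$ and $\kappa_c=3$, so that

$$\rho_1=1.5,\qquad\rho_2\approx5.19 .$$

For $n=3$, the table gives the limiting ratio of each criterion under quasi-shrinkage to its nominal value. The entries come from the formulas above, and no new simulation is reported.

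| Criterion | $\sigma=1$ | $\sigma=2$ | $\sigma=3$ |
|---|---|---|---|
| Frobenius loss | $0.50$ | $0.20$ | $0.10$ |
| Obj, for $\rho\neq\rho_1$ | $-0.79$ | $-0.58$ | $-0.46$ |
| Rat, for $\rho\ge\rho_2$ | $\ge1.25$ | $\ge1.70$ | $\ge2.15$ |
| Mag, for $\rho\ge\rho_2$ | $\ge1.58$ | $\ge2.92$ | $\ge4.64$ |

The reported decrease of the two violation criteria with $p$ agrees qualitatively with the rates $p^{-1/3}$ and $p^{-2/3}$. The reported experiments have $\rho\le2<\rho_2$, where Theorem 3.6(c) predicts an advantage for shrinkage at high noise. They stop short of the range in which shrinkage is worse at every noise level.

## 5 Conclusion

With heterogeneous capacities and profits, a large random linear program is decided by order $p^{2/3}$ rows and columns. Estimation error enters the decision through cube roots. A smaller Frobenius loss need not improve the plug-in solution, and for $\rho\ge\rho_2$ shrinkage always increases its constraint violation. The same loss nevertheless determines the optimal price of exact feasibility.

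Our results assume i.i.d. noise and the all-ones target, and Theorem 3.8(a) treats the scalar constants of the model as known. Correlated noise, structured targets and finite-dimensional error bounds remain open.

# Appendix

## A Supplemental proofs

*Proof of Lemma 3.2.* Let $h$ have coordinates of bounded subgaussian norm. For $u\ge0$ and $0<\theta\le1$,

$$|\langle h,u\rangle|\le\|(|h|-\theta\eta)_+\|\,\|u\|+\theta\langle\eta,u\rangle,\tag{8}$$

and (2) gives $\mathbb E\|(|h|-\theta\eta)_+\|^2\le Ck^{-1}\sum_je^{-\theta\eta_j}\le C/\theta$. Choosing $\theta=\Lambda^{-2/3}$, we get

$$\mathbb E\sup\big\{|\langle h,u\rangle|:\ u\ge0,\ \|u\|+\langle\eta,u\rangle/\Lambda\le1\big\}\le C\Lambda^{1/3}.\tag{9}$$

The same bound holds with $\xi$ in place of $\eta$.

(a) The first average equals $\sqrt{k/|I_T|}\,\langle h,u\rangle$, where $h_j=|I_T|^{-1/2}\sum_{i\in I_T}\sqrt k\,X_{ij}$ is subgaussian. Hence (9) applies. The second bound follows from Theorem D.2 applied to $\mathcal U$ and the unit ball of $\mathbb R^{I_T}$, which has width at most $C\sqrt T$.

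(b) Split $I_T$ into pairs $(i,i')$, dropping one row if necessary, and put $y=Xu$. Then $\max_{I_T}y_i$ is at least the average over pairs of

$$\tfrac12(y_i+y_{i'})+\tfrac12|y_i-y_{i'}| .$$

This average has mean at least $\|u\|/C_0$ for some $C_0\ge1$, because the $L^1$ and $L^2$ norms of subgaussian linear forms are comparable. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) reduce its largest deviation from the mean over $\mathcal U$ to linear averages as in (a). This deviation therefore has expectation at most $CT^{-1/2}$. By Markov's inequality and homogeneity, with the stated probability the deviation is at most $N(u)/(2C_0)$ for all $u\ge0$. The claim follows because $\xi_i\le T$ on $I_T$.

(c) Consider the supremum of $\langle v,Xu\rangle$ over $u,v\ge0$ with $N(u)\le M$ and $\|v\|+\langle\xi,v\rangle/\Lambda\le1$. By Theorem D.2 and (9), its mean is at most $CM\Lambda^{1/3}$. It is therefore at most $\Lambda/2$ with the stated probability. ∎

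## B Proof of Theorem 3.4

Put $B=k^{1/30}$, $I=I_L$ and $J=\{j:\eta_j\le B\}$. Let $X$ be the matrix obtained by stacking the rows $I$ of $rW$ and of $rR$. In this appendix, a bold vector such as $\mathbf y=(y,y')$ has one block for each of the two matrices.

**Step 1: enumerating the large coordinates.** Let $u$ satisfy the hypotheses. Write $u=u'+w+e$, where

$$u'_j=u_j\,1\{j\in J,\ u_j\le B\},\qquad w=\lfloor u-u'\rfloor .$$

We have $\langle1,u-u'\rangle\le(M+M^2)/B$. Hence $w$ belongs to the set $\mathcal W$ of nonnegative integer vectors with $\langle1,w\rangle\le C/B$ and $\|w\|\le M$. This set satisfies $\log|\mathcal W|\le CkL/B$.

The vector $e$ lies in $\{e\in[0,1]^p:\langle1,e\rangle\le C/B\}$, a set of radius at most $CB^{-1/2}$ and width at most $C\sqrt L/B$. Applying Theorem D.2 to each block gives $\sup_e\|Xe\|=O_P(\sqrt{L/B})$.

For $w\in\mathcal W$, let $J_w=J\setminus\operatorname{supp}w$. Let $\mathcal D_w$ be the compact set of triples $(u',z,\mathbf y)$ such that

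$$u'\in[0,B]^{J_w},\quad N(u')\le M,\quad |\langle1,u'\rangle-1|\le\iota_p+C/B,$$
$$|z|\le M,\quad z+\langle\eta,u'\rangle\le\nu+\iota_p,\quad |\mathbf y|_\infty\le k^2,\quad y\le z+\xi,$$

and at least one of the following holds:

$$z+\langle\eta,u'\rangle\le\nu-\delta,\quad |z-as|\ge\delta,\quad |\operatorname{supp}u'|\le(K-\delta)k,\quad |\langle1,\phi(\xi,y,y')\rangle-\bar\phi|\ge\delta.\tag{10}$$

We discard those $w$ for which $\mathcal D_w$ is empty. Let $\mathcal V=\{\mathbf v:\|\mathbf v\|\le d/r+1,\ |\mathbf v|_\infty\le B\}$ and

$$\Phi_w=\min_{\mathcal D_w}\max_{\mathcal V}\ \langle\mathbf v,X(u'+w)-\mathbf y\rangle\ \ge0 .$$

W.h.p., any $u$ that violates (6) gives a triple $(u',z(u),Xu)\in\mathcal D_w$, and hence $\Phi_w\le C\|Xe\|\le\frac12B^{-1/3}$. By a union bound over $\mathcal W$, it suffices to prove that, uniformly in $w$,

$$\mathbb P\big(\Phi_w\le\tfrac12B^{-1/3}\big)\le\exp\big(-\tfrac13kB^{-1/3}\big).\tag{11}$$

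**Step 2: Gaussian comparison.** Fix $w$ and put $\mathbf f=(f,f')=Xw$. The pairs $(f_i,f_i')$ are i.i.d., centered and subgaussian, and each member has variance $r^2\|w\|^2$. They are independent of the columns in $J_w$.

Let $\Phi_w^G$ be $\Phi_w$ with the columns in $J_w$ replaced by Gaussian columns of the same covariance. By Theorem D.1, applied conditionally on $\mathbf f$,

$$\mathbb P(\Phi^G_w\le B^{-1/3})\le2\,\mathbb P\Big(\min_{\mathcal D_w}\max_{\mathcal V}F(\mathbf v)\le B^{-1/3}\Big),\tag{12}$$

where

$$F(\mathbf v)=\langle\mathbf v,\tilde a\mathbf g+\mathbf f-\mathbf y\rangle-r\|\mathbf v\|\langle h,u'\rangle,\qquad\tilde a=r\|u'\|,$$

and $\mathbf g=(g,g')$ and $h$ are independent standard Gaussian vectors. Define

$$\hat v_i=\min\{v^*(g_i,\xi_i),B/2\}\ \ (i\in I),\qquad \hat u_j=u^*(h_j,\eta_j)\ \ (j\in J_w),$$
$$P=\{i\in I_1:\ 1\le g_i-s-1/a\le2\}.$$

Choose $\delta'>0$ with $[1_{u^*>\delta'}]_2>K-\delta/2$. Outside an event of probability at most $\exp(-kB^{-1/3})$, the following statements hold up to errors $o(1)$ that are uniform in $w$.

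1. The quantities $\langle1,\hat v\rangle$, $\langle\xi,\hat v\rangle$, $\langle g,\hat v\rangle$, $\|\hat v\|^2$ and $\|\hat u\|^2$ equal their counterparts in Lemma 3.3. Also, $\langle f,\hat v\rangle=0$ and $\|(|h|-\eta)_+\|^2\le C$.
2. We have $k^{-1}\#\{j:\hat u_j>\delta'\}\ge K-\delta/2$ and $\langle1,\phi(\xi,ag-\chi\hat v,ag')\rangle=\bar\phi$.
3. We have $\langle1_{I_T},|g|+|g'|\rangle\le C$ and $\langle1_{I_T},|f|+|f'|\rangle\le C\|w\|$.
4. For all $\beta$ in a given bounded subset of $\mathbb R^3$,
$$\langle1_P,|f-\beta_0-\beta_1\xi-\beta_2g|\rangle\ge(\|w\|+|\beta|)/C .$$

Indeed, each quantity is $k^{-1}$ times a sum of independent terms $U_i$. By (2), these satisfy $\sum_i\mathbb E|U_i|^q\le q!\,C^qk$ for $q\ge2$. Bernstein's inequality bounds the probability of a deviation $B^{-1/7}$ from the mean by $2\exp(-kB^{-2/7}/C)$. The means in 1–3 behave as claimed by (2) and because $|\operatorname{supp}w|=o(k)$.

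For the mean in 4, we use $\mathbb E|f_i-x|\ge\max\{|x|,\frac12\mathbb E|f_i|\}$ and $\mathbb E|f_i|\ge\|w\|/C$, together with the linear independence of $1,\xi,g$ on a rectangle. The quantity in 4 is Lipschitz in $\beta$, so a grid of mesh $1/k$ gives uniformity.

**Step 3: the auxiliary problem.** We claim that statements 1–4 imply $\min\max F>B^{-1/3}$ for all large $p$ and all $w$. Suppose not. Then along a subsequence there are $w$, outcomes satisfying 1–4, and triples in $\mathcal D_w$ with $\max_{\mathcal V}F\le o(1)$. Note that $\langle h,u'\rangle$ is bounded, by (8).

We test with $\hat{\mathbf v}=(\hat v,0)$. Statement 1 and the inequality $dh\le\chi'\hat u+dt+\eta$ give

$$F(\hat{\mathbf v})\ge\langle\hat v,z+\xi-y\rangle+\chi'\big(\|\hat u\|\|u'\|-\langle\hat u,u'\rangle\big)+\big(\nu-z-\langle\eta,u'\rangle\big)-o(1).\tag{13}$$

The first two terms are nonnegative and the third is at least $-\iota_p$. Hence all three tend to zero, and so does $F(\hat{\mathbf v})$.

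Next, put

$$\tilde\chi=\frac{r\langle h,u'\rangle}{\|\hat v\|},\qquad \boldsymbol\Delta=\tilde a\mathbf g+\mathbf f-\mathbf y-\tilde\chi\hat{\mathbf v}.$$

Let $\mathbf p$ equal $\operatorname{sign}\boldsymbol\Delta$ on the rows $I_T$ of both blocks, and zero elsewhere. For small fixed $\theta>0$ we have $\hat{\mathbf v}+\theta\mathbf p\in\mathcal V$. Expanding the norm gives

$$o(1)\ge F(\hat{\mathbf v}+\theta\mathbf p)\ge F(\hat{\mathbf v})+\theta\langle\mathbf p,\boldsymbol\Delta\rangle-C\theta^2 .$$

Since $\theta$ is arbitrary,

$$\langle1_{I_T},|\boldsymbol\Delta|\rangle\to0\quad\text{in both blocks}.\tag{14}$$

On $P$ we have $\hat v=(ag-as-\xi)/\chi\ge a/\chi$. The first term of (13) therefore gives $\langle1_P,|z+\xi-y|\rangle\to0$. Together with (14), this shows that the left side of statement 4 tends to zero for the bounded coefficients

$$\beta_0=z-as\,\tilde\chi/\chi,\qquad\beta_1=1-\tilde\chi/\chi,\qquad\beta_2=a\,\tilde\chi/\chi-\tilde a .$$

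It follows that $\|w\|\to0$, $\tilde\chi\to\chi$, $\tilde a\to a$ and $z\to as$.

The second term of (13) now gives $\|u'-\hat u\|\to0$. By statement 2, $|\operatorname{supp}u'|\ge(K-\delta/2-o(1))k$. Finally, (14) and statements 2 and 3 give $\langle1,\phi(\xi,y,y')\rangle\to\bar\phi$. All four alternatives in (10) fail, which is a contradiction.

By (12), we conclude that

$$\mathbb P(\Phi_w^G\le B^{-1/3})\le2\exp(-kB^{-1/3}).\tag{15}$$

**Step 4: return to the original entries.** Choose finite $k^{-10}$-dense subsets $\mathcal D'\subset\mathcal D_w$ and $\mathcal V'\subset\mathcal V$, with $0\in\mathcal V'$ and with logarithmic cardinalities at most $CkBL$. Let $\Phi'$ be the min-max over these sets. Then $|\Phi'-\Phi_w|\le1/k$ unless some entry of $X$ exceeds $k$ in modulus, which has probability at most $e^{-k}$. Since $\Phi'\ge0$, (15) gives $\mathbb Ee^{-k\Phi'}\le C\exp(-kB^{-1/3})$ in the Gaussian case.

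The smooth function

$$S=-B^{-2}\log\sum_{\mathcal D'}\Big(\sum_{\mathcal V'}\exp\big(B^2k\langle\mathbf v,X(u'+w)-\mathbf y\rangle\big)\Big)^{-1}$$

satisfies $|S-k\Phi'|\le CkL/B$. Regard it as a function of one pair $x=(\sqrt k\,W_{ij},\sqrt k\,R_{ij})$ with $i\in I$ and $j\in J_w$. Each exponent is affine in $x$, with gradient at most $C\vartheta$, where $\vartheta=B^4/\sqrt k$. The derivatives of $S$ of order $q\le3$ are therefore at most $C\vartheta^q$. Hence the third derivatives of $e^{-S}$ are at most $C\vartheta^3e^{C\vartheta|x|}e^{-S(0)}$.

The pair $x$ is subgaussian and has the first two moments of a standard Gaussian pair. By Taylor's formula, exchanging the two multiplies $\mathbb Ee^{-S}$ by $1+O(\vartheta^3)$. There are at most $Ck^2LB$ pairs to exchange, and

$$k^2LB\,\vartheta^3=k^{1/2}LB^{13}\le kL/B .$$

For the original entries we thus have $\mathbb Ee^{-k\Phi'}\le\exp(CkL/B-kB^{-1/3})$. Markov's inequality gives (11). ∎

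## C Proof of Theorem 3.8

For a loss $\ell$, put

$$\Gamma=\frac{\sqrt{2\ell\log k}}{\mu},\qquad\omega=\Big(\frac{3\Gamma^2}{\lambda_2}\Big)^{1/3}.$$

Then $\varepsilon\omega=\Pi(\ell)$, and $\omega$ is of order $L^{1/3}$. The optimal cost of the true program is $O_P(1)$ by Theorem 3.5. It therefore suffices to compare the cost in (3) with $\omega$.

By (2), $\|(\omega-\eta)_+\|\sim\Gamma$. The Cauchy–Schwarz inequality gives, for $u\ge0$,

$$\omega\langle1,u\rangle\le\|(\omega-\eta)_+\|\,\|u\|+\langle\eta,u\rangle=(1+o(1))\,\Gamma\|u\|+\langle\eta,u\rangle.\tag{16}$$

Equality holds for $u^0=(\omega-\eta)_+/\langle1,(\omega-\eta)_+\rangle$. Both $|u^0|_\infty$ and $\|u^0\|^2$ are of order $1/\omega$.

**Part (a).** Let

$$X=\frac{\check{\mathbf A}-\mu}{\mu\sqrt k},\qquad Y=\frac{\mathbf A-\check{\mathbf A}}{\mu\sqrt k},\qquad r^2=\operatorname{Var}(\sqrt k\,X_{11}).$$

The decision is $\mathbf x=b_-u/(\mu k)$, where

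$$q=(Xu^0-\xi-\delta\omega)_+,\qquad u^1_j=u^0_j\big(1-r^{-2}(X^\top q)_j\big),$$
$$\zeta=(1+\delta)\Gamma\|u^0\|+2\delta\omega,\qquad u=\frac{1-\varepsilon\zeta}{\langle1,u^1\rangle}\,u^1 .$$

The following statements hold w.h.p.

1. All $|X_{ij}|\le L/\sqrt k$, and $|Xu^0|_\infty,|Yu^0|_\infty\le\sqrt L$. This follows from subgaussian tails.
2. For all $i$, $\sum_jX_{ij}^2u^0_j=r^2+O(k^{-1/3})$ and $\sum_jX_{ij}Y_{ij}u^0_j=O(k^{-1/3})$. This follows from Bernstein's inequality and orthogonality.
3. For all $i\in I_L$, $(Yu^0)_i\le(1+\delta)\Gamma\|u^0\|$. Indeed, the tilt of each summand in Chernoff's bound tends to zero, so one row fails with probability at most $k^{-(1+\delta)^2+o(1)}$.
4. For some $\gamma\in(0,1)$ depending on $\delta$, at most $k^{1-\gamma}$ rows satisfy $(Xu^0)_i>\xi_i+\delta\omega/2$. Indeed, row $i$ does so with probability at most $\exp(-\omega(\xi_i+\delta\omega/2)^2/C)\le k^{-2\gamma}e^{-\xi_i^2}$, and Markov's inequality applies.

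We first show that the correction is small. Let $q^{(j)}$ be $q$ computed with column $j$ of $X$ set to zero. By 1 and 4,

$$|(X^\top(q-q^{(j)}))_j|\le L^2k^{-\gamma},\qquad\|q^{(j)}\|\le Lk^{-\gamma/2}.$$

Since $q^{(j)}$ is independent of column $j$, w.h.p. $|(X^\top q^{(j)})_j|\le L\|q^{(j)}\|$ for all $j$. Hence $|X^\top q|_\infty\le k^{-\gamma/3}$. In particular, $u\ge0$ and $u_j=(1+O(k^{-\gamma/3}))u^0_j$.

Next, the vector $e^{(i)}$ with entries $u_j^0\sum_{i'\ne i}X_{i'j}q_{i'}$ is independent of row $i$, and $\|e^{(i)}\|\le Ck^{-\gamma/3}$. Thus w.h.p. $((X+Y)e^{(i)})_i=o(1)$ uniformly in $i$. We also have

$$u^1_j=u^0_j-r^{-2}q_iX_{ij}u^0_j-r^{-2}e^{(i)}_j .$$

Statement 2 then gives, uniformly in $i$,

$$((X+Y)u^1)_i=(Xu^0)_i-q_i+(Yu^0)_i+o(1).$$

The right side is $O(\sqrt L)$, so the same identity holds with $u$ in place of $u^1$. On $I_L$ it is at most $\xi_i+\zeta$, by statement 3 and the definition of $q$. Outside $I_L$ it is at most $3\sqrt L\le\xi_i$. Hence $u$ is feasible for the true program.

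By the equality case of (16), the cost of $u$ is at most $(1+3\delta+o(1))\omega$. Running the construction with $\delta/4$ in place of $\delta$ proves (a).

**Part (b).** Take $\ell=\ell_0$, $T=L^{1/6}$ and $B=k^{1/30}$. We bound the probability that the rescaled decision $u$ is feasible with cost at most $(1-3\delta/4)\omega$. By Lemma 3.2(b), w.h.p. every such point satisfies $N(u)\le C\omega$ and $|\zeta|\le C\omega$. These bounds and the bound on the cost depend only on the data, so we may assume them. They imply $\langle1,u\rangle\to1$.

*Truncation.* Condition the law of each $A_{ij}$ on $|A_{ij}|\le L$. This changes the law of the whole model by $o(1)$ in total variation, and it changes the mean to $\mu'=\mu+o(1/p)$. Let $\check A_{ij}$ and $S_{ij}\le L^2$ be the posterior mean and variance in the new model, and let $\ell'=\mathbb ES_{11}$. Using $\check A_{11}$ as an estimator in the original model shows that $\ell_0\le\ell'+o(1)$.

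Put $X=(\check{\mathbf A}-\mu')/(\mu\sqrt k)$ and $Y=(\mathbf A-\check{\mathbf A})/(\mu\sqrt k)$. Feasibility implies

$$(X+Y)u\le\zeta+\xi+o(1).\tag{17}$$

Given the data, $u$ and $X$ are fixed, and the entries of $Y$ are independent and centered. By Jensen's inequality, $\sqrt k\,X$ has entries of bounded subgaussian norm.

Let $u'_j=u_j1\{u_j\le B\}$. Then $\langle1,u-u'\rangle\le\|u\|^2/B\to0$. Moreover, (2) gives $\langle1,u'\rangle\le C\sqrt L\,\|u'\|+\langle\eta,u\rangle/L$, so that $\|u'\|\ge1/(C\sqrt L)$.

*Many rows are exposed.* By Lemma 3.2(a), the numbers $(Xu)_i$, $i\in I_T$, have mean $o_P(\omega)$ and mean square $O_P(\omega^2)$. Cantelli's inequality states that a centered variable of variance $\varsigma^2$ exceeds $-1$ with probability at least $1/(1+\varsigma^2)$. Applied to the empirical distribution, it shows that w.h.p. at least $2k/L$ rows of $I_T$ have $(Xu)_i\ge-o(\omega)$.

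The conditional variance of $\mu(Yu')_i$ is $\varsigma_i^2=k^{-1}\sum_jS_{ij}u_j'^2$. The matrix $(S_{ij}-\ell')$ has i.i.d. centered entries bounded by $L^2$, so w.h.p. its operator norm is at most $CL^2\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). Hence

$$\sum_i\big(\varsigma_i^2-\ell'\|u'\|^2\big)^2\le CL^4B^2\sqrt k\,\|u'\|^2 .$$

It follows that only $O(L^5B^2\sqrt k)=o(k/L)$ rows have $\varsigma_i<(1-\delta/4)\sqrt{\ell_0}\,\|u'\|$. After removing them, at least $k/L$ rows remain. This set of rows is determined by the data.

*One exposed row has a large error.* Fix a remaining row and condition on the data. The summands of $(Yu')_i$ are bounded by $CLB/\sqrt k$. Theorem D.3, with $\gamma=\delta/4$ and $x=(1-\delta/4)\sqrt{2\log k}$, gives

$$\mathbb P\big((Yu')_i\ge(1-\delta/2)\Gamma\|u'\|\big)\ge k^{-1+\delta/4}.$$

The variable $(Y(u-u'))_i$ is independent of $(Yu')_i$, and its variance is at most $CL^2\omega^2$. By Cantelli's inequality, it exceeds $-1$ with probability at least $L^{-3}$.

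The rows are conditionally independent, and $(k/L)\,k^{-1+\delta/4}L^{-3}\to\infty$. Thus w.h.p. both events occur in some remaining row. In that row, (17) forces $\zeta\ge(1-\delta/2)\Gamma\|u'\|-o(\omega)$. By (16) applied to $u'$, the cost is then at least $(1-\delta/2-o(1))\omega$. This contradicts the assumed bound on the cost. ∎

## D Some known theorems

**Theorem D.1** (Gordon, 1985; in this form, Thrampoulidis et al., 2015, and Miolane and Montanari, 2021). *Let $\mathcal D$ be a compact set of pairs $(u,y)$, let $\mathcal V$ be compact, and let $\Psi(u,y,v)$ be continuous. Let the matrix $\Xi$ and the vectors $g,h$ have independent standard normal entries. Then, with $|\cdot|$ the Euclidean norm, for every $x$,*

$$\mathbb P\Big(\min_{\mathcal D}\max_{\mathcal V}\big[v^\top\Xi u+\Psi\big]\le x\Big)\le2\,\mathbb P\Big(\min_{\mathcal D}\max_{\mathcal V}\big[|u|\,g^\top v-|v|\,h^\top u+\Psi\big]\le x\Big).$$

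For a bounded set $\mathcal U$, define the radius $\operatorname{rad}\mathcal U=\sup_{\mathcal U}\|u\|$ and the width $\operatorname{wid}\mathcal U=\mathbb E\sup_{\mathcal U}\langle h,u\rangle$, where $h$ is standard Gaussian.

**Theorem D.2** (Subgaussian Chevet inequality; Vershynin, 2018, Theorem 8.7.1). *If $\sqrt k\,X$ has independent centered entries of bounded subgaussian norm, then*

$$\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}\langle v,Xu\rangle\le C\big(\operatorname{wid}\mathcal U\,\operatorname{rad}\mathcal V+\operatorname{wid}\mathcal V\,\operatorname{rad}\mathcal U\big).$$

**Theorem D.3** (Kolmogorov's lower bound; Ledoux and Talagrand, 1991, Lemma 8.1). *For every $\gamma>0$ there are $x_0,\pi_0>0$ with the following property. Let $U_j$ be independent centered variables with $|U_j|\le M$ and total variance $\varsigma^2>0$. If $x\ge x_0$ and $xM\le\pi_0\varsigma$, then*

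$$\mathbb P\Big(\sum_jU_j>x\varsigma\Big)\ge\exp\big(-(1+\gamma)x^2/2\big).$$
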